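# Profiting in the tails: Error exponents of adjusted estimators for categorical data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighting a contingency table to a known marginal never increases the asymptotic variance with which the other marginal is estimated. We ask whether the same holds for the probability of a large error, on the exponential scale. For a probability $\mu$, it holds for all tables exactly when the error in the log-odds lies between $-1/\mu$ and $1/(1-\mu)$. Inside this window every correlation strictly improves the error exponent. Outside it we determine the worst case, and we show that Hoeffding's exponent always remains valid. For the mean of a score with three or more values there is no such window, and we find the leading term of the largest loss. The distinction between two and three values persists when arbitrary estimators are allowed.

*Keywords:* contingency table; known marginal; post-stratification; large deviations; relative entropy.

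## 1. Introduction

Survey data are routinely weighted so that one variable reproduces a distribution known from a census or register. For categorical data this is post-stratification (Holt and Smith, 1979). Niebuhr and Trabs (2016) justify it by comparing covariance matrices: the adjusted estimator of the unknown marginal is asymptotically at least as precise as the relative frequencies, with equality only under independence.

Variances describe errors of order $n^{-1/2}$. A user may care more about a serious error, such as reporting twice the true share of a category. The probability of such an error decays exponentially in $n$, and the covariance matrix does not determine the exponent. Weighting has two opposite effects here. It removes errors caused by unrepresentative column totals, but it also magnifies errors in columns that happen to be undersampled. Which effect is stronger?

For a single probability we find a sharp answer. Weighting never worsens the exponent for errors up to a factor $e$ in the odds, whatever the size of the table, the known marginal and the dependence. The constant $e$ is optimal. We give the exact range for each value of the probability, and the exact worst case outside that range. For the mean of a score with at least three values, weighting can reduce the variance and yet worsen the exponent, at any prescribed error size. No other estimator removes this conflict.

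The closest work on known marginals concerns the Gaussian scale. Bickel, Ritov and Wellner (1991) study efficiency, Albertus and Berthet (2019) give Gaussian approximations and concentration bounds for raking, and Liu, Mehta, Pal and Harchaoui (2024) bound its mean squared error. These results do not order the exact exponents. Kontoyiannis and Meyn (2008) do obtain a better exponent from a known auxiliary mean, but by discarding the estimate when the auxiliary average is far from that mean. The adjusted estimator has to answer on those samples too.

Comparing estimators by exponents goes back to Bahadur (1960), whose change-of-measure argument we use; see also Kester and Kallenberg (1986). Uniform domination in the exponent has been studied for adaptive experiments by Wang, Ariu and Proutiere (2024) and by Imbens, Qin and Wager (2025). Our main new tool is a sharp tangent-plane inequality for the exponential of minus the binary relative entropy.

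Section 2 collects facts about unweighted frequencies, and Section 3 states the results. Numerical values are given in Section 4 and conclusions in Section 5. Section 6 contains the proofs.

## 2. One-dimensional distributions

Let $X_1,\dots,X_n$ be i.i.d. on $\{1,\dots,I\}$ with positive probability vector $p$ and relative frequencies $\hat p$. For a non-constant score $c\in\mathbb R^I$, the mean $\mu=c^\top p$ has the classical estimator $\hat\mu=c^\top\hat p$. The probability of a category, or of a set of categories, corresponds to $c\in\{0,1\}^I$.

Write $D(s\|\theta)=\sum_i s_i\log(s_i/\theta_i)$ for the relative entropy, and $d(a\|b)$ for its value at two Bernoulli laws. For a positive probability vector $\theta$, define the cumulant generating function and the tilted law by
$$\Lambda_\theta(\lambda)=\log\sum_i\theta_ie^{\lambda c_i},\qquad \theta^\lambda_i=\theta_ie^{\lambda c_i-\Lambda_\theta(\lambda)}.$$
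Every probability vector $s$ satisfies
$$\lambda c^\top s-D(s\|\theta)=\Lambda_\theta(\lambda)-D(s\|\theta^\lambda).\tag{2.1}$$

Thresholds $x$ always lie in $(\min c,\max c)$. The *error exponent* of an estimator $T=(T_n)$ at $x>\mu$ is
$$K_T(x)=\liminf_{n\to\infty}-\frac1n\log\mathbb P(T_n\ge x).$$
For $x<\mu$ we use the event $\{T_n\le x\}$. Larger exponents are better. By Cramér's theorem, the exponent of $\hat\mu$ is
$$K(x)=D(p^\lambda\|p)=\lambda x-\Lambda_p(\lambda),\qquad\text{where }c^\top p^\lambda=x.\tag{2.2}$$
This function is continuous, vanishes at $\mu$, and is strictly monotone on either side of $\mu$. For a probability, $K(x)=d(x\|\mu)$.

We need three further standard facts about the empirical law $\hat P$ of a sample from a positive law $P$ on $k$ points. The first two belong to Sanov's theorem (Dembo and Zeitouni, 1998, Section 2.1).

- **(F1)** $\mathbb P(D(\hat P\|P)\ge a)\le(n+1)^ke^{-na}$.
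- **(F2)** For an open set $U$ of laws, $\limsup_n-\frac1n\log\mathbb P(\hat P\in U)\le\inf_{Q\in U}D(Q\|P)$.
- **(F3)** If $Q$ is a positive law and $Q^{\otimes n}(A_n)\not\to0$, then $\liminf_n-\frac1n\log P^{\otimes n}(A_n)\le D(Q\|P)$.

For (F3), intersect $A_n$ with the event that the log-likelihood ratio is at most $n(D(Q\|P)+\delta)$. By the law of large numbers, that event has $Q^{\otimes n}$-probability tending to one.

## 3. Contingency tables

Now let $(X_t,Y_t)$ be i.i.d. from an $I\times J$ table $P=(p_{ij})$. All population tables are assumed to have positive entries. The row marginal $p$ is unknown and the column marginal $q$ is known. Denote the column profiles by $\theta_j=(p_{ij}/q_j)_i$ and their empirical versions by $\hat\theta_j$. The adjusted estimators are
$$\tilde p=\sum_{j=1}^Jq_j\hat\theta_j,\qquad\tilde\mu=c^\top\tilde p.$$
If column $j$ is empty, $\hat\theta_j$ may be any probability vector, possibly depending on the data. None of our results depends on this choice.

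By Niebuhr and Trabs (2016, Corollary 3.6), the asymptotic variance of $\tilde\mu$ is smaller than that of $\hat\mu$ by $\operatorname{Var}(\mathbb E[c_X|Y])$. We call the table *correlated* if this quantity is positive. For a two-valued score, this means that $c_X$ and $Y$ are dependent.

Let $\tilde K$ be the error exponent of $\tilde\mu$. We treat $x>\mu$; lower tails follow on replacing $c$ by $1-c$.

**Lemma 3.1.** *For $x>\mu$, the limit defining $\tilde K(x)$ exists, and*
$$e^{-\tilde K(x)}=\max\Big\{\sum_jq_je^{-D(s_j\|\theta_j)}:\ \sum_jq_jc^\top s_j\ge x\Big\},\tag{3.1}$$
*where $s_1,\dots,s_J$ range over probability vectors. Moreover, every joint law $Q$ whose column profiles satisfy the constraint in (3.1) has $D(Q\|P)\ge\tilde K(x)$.*

If $e^{-D}$ were jointly concave, Jensen's inequality would give $\tilde K\ge K$. It is not concave, even for two categories. Our main result identifies exactly when the conclusion holds nevertheless.

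**Theorem 3.2.** *Let $c\in\{0,1\}^I$ and $0<\mu<x<1$, and put $L(x,\mu)=\log\frac{x(1-\mu)}{\mu(1-x)}$.*

*(i) If*
$$(1-\mu)\,L(x,\mu)\le1,\tag{3.2}$$
*then $\tilde K(x)\ge K(x)$ for every table with mean $\mu$. The inequality is strict if and only if the table is correlated.*

*(ii) If (3.2) fails, there is a unique $t\in(0,x-\mu)$ such that the pair $\big(\frac{x-t}{1-t},\frac\mu{1-t}\big)$ satisfies (3.2) with equality, and*
$$\inf\tilde K(x)=\log\frac1{1-t}+d\Big(\frac{x-t}{1-t}\,\Big\|\,\frac\mu{1-t}\Big)<K(x).\tag{3.3}$$
*The infimum is over all tables with mean $\mu$ and arbitrary column marginal. It is approached with $J=2$.*

Taking both tails together, weighting is harmless for all tables precisely when
$$-\frac1\mu\le\log\frac x{1-x}-\log\frac\mu{1-\mu}\le\frac1{1-\mu}.\tag{3.4}$$
This window always contains errors up to a factor $e$ in the odds. Letting $\mu\to0$ shows that no larger factor works for all $\mu$.

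The unfavourable tables in (ii) have a column of mass $t$ in which the category is very rare. The sample almost misses this column, and its few observations there fall in the rare category. The adjustment then gives them total weight $t$.

**Remark 3.3.** Part (i) has a finite-sample version. Agrawal (2020, Theorem I.2) shows that the bound in (F1) can be replaced by $e^{-na}(ena/(k-1))^{k-1}$ when $na>k-1$. Merge rows with equal scores and apply the last assertion of Lemma 3.1. Under (3.2), with $K=d(x\|\mu)$ and $nK>2J-1$, this gives
$$\mathbb P(\tilde\mu\ge x)\le\Big(\frac{enK}{2J-1}\Big)^{2J-1}e^{-nK}.$$
The classical exponent is therefore guaranteed uniformly over tables with $J=o(n)$ columns, however small their probabilities.

Over all distributions and all scores in $[0,1]^I$, the smallest classical exponent for an error $\varepsilon\in(0,1)$ is
$$H(\varepsilon)=\min_{0<\mu<1-\varepsilon}d(\mu+\varepsilon\|\mu)\ge2\varepsilon^2$$
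(Hoeffding, 1963). We can compute its counterpart for the adjusted estimator. Let $L_0\approx1.5936$ be the positive root of $L=2(1-e^{-L})$, and put $\varepsilon_0=1-1/L_0\approx0.3725$.

**Corollary 3.4.** *The infimum of $\tilde K(\mu+\varepsilon)$ over all tables and all scores $c\in[0,1]^I$ equals*
$$\tilde H(\varepsilon)=\begin{cases}H(\varepsilon),&\varepsilon\le\varepsilon_0,\\[2pt]H(\varepsilon_0)+\log\dfrac{1-\varepsilon_0}{1-\varepsilon},&\varepsilon>\varepsilon_0.\end{cases}$$
*We have $\tilde H(\varepsilon)<H(\varepsilon)$ for $\varepsilon>\varepsilon_0$, but $\tilde H(\varepsilon)\ge2\varepsilon^2$ for all $\varepsilon$.*

The variance comparison holds table by table for every score. For exponents, this is a special property of two-valued scores.

**Theorem 3.5.** *Let $c$ take at least three values, fix the row marginal $p$, and put $\sigma^2=\operatorname{Var}(c_X)$.*

*(i) For every column marginal $q$ with $J\ge2$ and every $x>\mu$, there is a correlated table with marginals $p$ and $q$ such that $\tilde K(x)<K(x)$.*

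*(ii) Let $\tau$ be the supremum of $\operatorname{Var}(\operatorname{Var}(c_X|Y))$ over tables with $\mathbb E[c_X|Y]=\mu$. Then $\tau>0$ and, as $x\downarrow\mu$,*
$$\sup\big(K(x)-\tilde K(x)\big)=\Big(\frac\tau{2\sigma^4}+o(1)\Big)K(x)^2.$$
*Both suprema are over tables with row marginal $p$, any number of columns and any column marginal.*

The largest loss thus has exact order $(x-\mu)^4$. Jensen's inequality gives $\tau\le\operatorname{Var}((c_X-\mu)^2)$. If $c_X$ is symmetrically distributed, equality holds, as one sees by approximating $Y=|c_X-\mu|$ with positive tables.

Finally we ask whether a different estimator could avoid these losses. Fix $c$ and a column marginal $q$ with $J\ge2$, and consider all tables with this column marginal. An estimator $T$ is *safe up to* $M\in(0,\infty]$ if, at every table, $K_T(x)\ge K(x)$ whenever $0<K(x)<M$. It *profits* at a table if $K_T(x)>K(x)$ for all $x\ne\mu$ in some neighbourhood of $\mu$.

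**Theorem 3.6.** *An estimator that is safe up to $M$ and profits at every correlated table exists if and only if $c$ takes two values and $M<\infty$. For any score, an estimator that is safe up to $\infty$ has $K_T=K$ at every table.*

## 4. Numerical results

Table 1 evaluates the window (3.4). Its first three rows use the probabilities from the $2\times2$ simulations of Niebuhr and Trabs (2016). The ranges hold for every column marginal and every cross-product ratio.

| $\mu$ | lower end | upper end |
|---|---|---|
| 0.5 | 0.119 | 0.881 |
| 0.9 | 0.748 | 0.999995 |
| 0.2 | 0.0017 | 0.466 |
| 0.01 | $4\cdot10^{-46}$ | 0.027 |

*Table 1. Thresholds $x$ at which weighting cannot worsen the error exponent (rounded).*

For rare categories, the loss outside the window can be large. With $\mu=0.01$ and $x=0.1$, the classical exponent is $0.144$. Formula (3.3) gives $t\approx0.073$ and a worst adjusted exponent of $0.087$. If $\mu\to0$ with $x$ fixed, then $K(x)\to\infty$, while the infimum in (3.3) stays below $-\log(1-x)$.

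## 5. Conclusions

For a probability, the variance comparison between adjusted and classical estimators extends to error exponents throughout the window (3.4), including its equality case. Losses require errors of more than a factor $e$ in the odds, and a modified estimator postpones them beyond any given finite exponent. For scores with three or more values, profiting from every correlation forces a loss somewhere. For the adjusted estimator, that loss is at most of fourth order in the error. Exponents ignore subexponential factors, so these findings are compatible with the slight finite-sample disadvantage under independence observed by Niebuhr and Trabs (2016).

## 6. Proofs

### Proof of Lemma 3.1

Let $e^{-R}$ be the maximum in (3.1), which exists by compactness. If $Q$ has column marginal $\pi$ and profiles $s_j$, the chain rule and Jensen's inequality give
$$D(Q\|P)=\sum_j\pi_j\log\frac{\pi_j}{q_je^{-D(s_j\|\theta_j)}}\ge-\log\sum_jq_je^{-D(s_j\|\theta_j)}.\tag{6.1}$$
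This holds for any choice of $s_j$ in columns with $\pi_j=0$. Equality holds for $\pi_j\propto q_je^{-D(s_j\|\theta_j)}$. Hence feasible profiles imply $D(Q\|P)\ge R$, and (F1) yields $\mathbb P(\tilde\mu\ge x)\le(n+1)^{IJ}e^{-nR}$.

Conversely, let $U$ be the open set of positive tables with $\sum_jq_jc^\top s_j>x$. Take a maximizer in (3.1) and replace each $s_j$ by $(1-\delta)s_j+\delta u$, where $u$ is a positive probability vector with $c^\top u>x$. With the optimal $\pi$ in (6.1), we obtain tables in $U$ whose divergence from $P$ tends to $R$ as $\delta\to0$. Now apply (F2). ∎

### Proof of Theorem 3.2

Merging rows with equal scores, we may assume $I=2$ and identify each profile with its probability of score one. Write
$$w_1=\frac x\mu,\qquad w_0=\frac{1-x}{1-\mu},\qquad L=\log\frac{w_1}{w_0},\qquad K=d(x\|\mu)=\log w_0+xL.$$
Condition (3.2) is equivalent to $w_0\ge(1-x)L$. The key step is that, under this condition, the tangent plane of $e^{-d}$ at $(x,\mu)$ lies above its entire graph.

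**Lemma 6.1.** *Under (3.2), for all $s\in[0,1]$ and $\theta\in(0,1)$,*
$$e^{-d(s\|\theta)}\le\ell(s,\theta):=e^{-K}\big[\theta w_1+(1-\theta)w_0+L(x-s)\big].\tag{6.2}$$
*Equality holds if and only if $(s,\theta)=(x,\mu)$.*

*Proof.* Put $u=L(x-s)$. By (3.2), $w_1+u>w_0+u\ge0$, and the last inequality is strict for $s<1$. With the convention $0\log0=0$, the function
$$h(s)=s\log(w_1+u)+(1-s)\log(w_0+u)$$
is continuous on $[0,1]$. For $0<s<1$, the weighted arithmetic–geometric mean inequality gives
$$\begin{aligned}e^K\ell(s,\theta)&=\theta(w_1+u)+(1-\theta)(w_0+u)\\&\ge\Big(\frac{\theta(w_1+u)}s\Big)^s\Big(\frac{(1-\theta)(w_0+u)}{1-s}\Big)^{1-s}=e^{h(s)-d(s\|\theta)}.\end{aligned}\tag{6.3}$$
The resulting bound extends to $s\in\{0,1\}$ by continuity. We have $h(x)=K$, and for $s=x$ equality in (6.3) holds exactly when $\theta=\mu$. It therefore suffices to show that $h(s)>K$ for $s\ne x$.

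Let $\rho=(w_1+u)/(w_0+u)$, which is strictly increasing in $s$. Differentiation gives
$$h'(s)=\log\rho-L\Big(\frac s{w_1+u}+\frac{1-s}{w_0+u}\Big),$$
so $h'(x)=0$. Differentiating again,
$$\frac{(w_1+u)^2}L\,h''(s)=(w_1-w_0)\rho+\big(w_0-(1-x)L\big)\rho^2-(w_1+xL).$$
The coefficient of $\rho^2$ is nonnegative by (3.2), so the right-hand side is strictly increasing in $s$. At $s=x$ we have $\rho=e^L$, and its value is
$$w_1\big[2(e^L-1)-L-(1-\mu)L(e^L-1)\big]\ge w_1(e^L-1-L)>0.$$
Thus there is $s_0\in[0,x)$ such that $h$ is concave on $[0,s_0]$ and strictly convex on $[s_0,1]$. It follows that $h>K$ on $[s_0,1]\setminus\{x\}$. By concavity on $[0,s_0]$, it remains only to prove $h(0)>K$.

Put $\delta=1-w_0=(x-\mu)/(1-\mu)\in(0,1)$. Using (3.2) once more,
$$0<K\le d(x\|\mu)+d(\mu\|x)=(x-\mu)L\le\delta.$$
Consequently
$$e^K-K\le e^\delta-\delta=1+\sum_{k\ge2}\frac{\delta^k}{k!}<1+\sum_{k\ge2}\frac{\delta^k}k=w_0-\log w_0.$$
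Adding $K=\log w_0+xL$ gives $e^K<w_0+xL=e^{h(0)}$. ∎

*Part (i).* The function $\ell$ is affine and decreasing in $s$, and $\sum_jq_j\theta_j=\mu$. For a maximizer in (3.1), Lemma 6.1 therefore gives
$$e^{-\tilde K(x)}\le\sum_jq_j\ell(s_j,\theta_j)\le\ell(x,\mu)=e^{-K}.\tag{6.4}$$
Equality forces $\theta_j=\mu$ for all $j$. Conversely, if all $\theta_j$ equal $\mu$, then $s_j=x$ attains $e^{-K}$.

*Part (ii).* For $0\le t\le x-\mu$, put $x_t=(x-t)/(1-t)$ and $\mu_t=\mu/(1-t)$. The first is decreasing, the second is increasing, and they meet at $t=x-\mu$. Hence $(1-\mu_t)L(x_t,\mu_t)$ decreases strictly from a value above one to zero. It equals one at a unique point $t^*$.

Let $G(t)=-\log(1-t)+d(x_t\|\mu_t)$. The partial derivatives of $d(x\|\mu)$ are $L$ and $w_0-w_1$, and $\mu(w_1-w_0)=1-w_0$. Applying these identities at $(x_t,\mu_t)$ gives
$$(1-t)G'(t)=\frac{1-x_t}{1-\mu_t}\big[1-(1-\mu_t)L(x_t,\mu_t)\big].$$
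So $G$ has its minimum at $t^*$, and $G(t^*)<G(0)=K$. From now on let $t=t^*$.

Consider the table with $q=(t,1-t)$, $\theta_1=\eta$ and $\theta_2=(\mu-t\eta)/(1-t)$, where $\eta>0$ is small. The choice $(s_1,s_2)=(1,x_t)$ in (3.1) gives
$$e^{-\tilde K(x)}\ge(1-t)e^{-d(x_t\|\theta_2)}\longrightarrow e^{-G(t)}\qquad(\eta\downarrow0).$$

For the reverse bound, let $\ell_t$ be the plane of Lemma 6.1 at $(x_t,\mu_t)$. Equality in (3.2) means that $\ell_t(1,0)=0$. Since $(x,\mu)=t(1,0)+(1-t)(x_t,\mu_t)$, averaging as in (6.4) shows that every table with mean $\mu$ satisfies
$$e^{-\tilde K(x)}\le\ell_t(x,\mu)=(1-t)\ell_t(x_t,\mu_t)=e^{-G(t)}.\qquad∎$$

### Proof of Corollary 3.4

We first parametrize $H$ by its slope, as in Fedotov, Harremoës and Topsøe (2003). The convex function $\mu\mapsto d(\mu+\varepsilon\|\mu)$ has derivative $L+w_0-w_1$, which runs from $-\infty$ to $\infty$. Its minimizers are therefore characterized by $w_1-w_0=L$. At a minimizer,
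$$w_0=\frac L{e^L-1},\quad w_1=\frac L{1-e^{-L}},\quad\mu=\frac{1-w_0}L,\quad\varepsilon=\mu(w_1-1),\quad(1-\mu)L=w_1-1.$$
Joint convexity of $d$ gives $H(\varepsilon')\ge H(\varepsilon)+L(\varepsilon'-\varepsilon)$, so $L$ is nondecreasing in $\varepsilon$. It is strictly increasing because $L$ determines $\varepsilon$.

The pair $(x,\mu)=(2\varepsilon_0,\varepsilon_0)$ has $w_1=2$ and $w_0=2-L_0=2e^{-L_0}$. It is thus a minimizer for $\varepsilon_0$, with equality in (3.2). Since $w_1$ increases with $L$, a minimizer satisfies (3.2) exactly when $\varepsilon\le\varepsilon_0$.

For such $\varepsilon$, inequality (6.2) at the minimizer becomes
$$e^{-d(s\|\theta)}\le e^{-H(\varepsilon)}\big[1+L(\varepsilon-s+\theta)\big].$$
For $c\in[0,1]^I$, the data processing inequality gives $D(s_j\|\theta_j)\ge d(c^\top s_j\|c^\top\theta_j)$. Averaging over the columns of any table, whatever its mean $\mu$, we obtain for every error $\varepsilon'$
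$$e^{-\tilde K(\mu+\varepsilon')}\le e^{-H(\varepsilon)}\big[1+L(\varepsilon-\varepsilon')\big].$$
Take $\varepsilon=\min(\varepsilon',\varepsilon_0)$ and use $L_0=1/(1-\varepsilon_0)$. This gives $\tilde K(\mu+\varepsilon')\ge\tilde H(\varepsilon')$.

For $\varepsilon'\le\varepsilon_0$, an independent two-row table attains the bound. For $\varepsilon'>\varepsilon_0$, define $t$ by $1-t=(1-\varepsilon')/(1-\varepsilon_0)$, and take $\mu=(1-t)\varepsilon_0$ and $x=t+2(1-t)\varepsilon_0$. Then $x-\mu=\varepsilon'$, and the infimum in (3.3) equals $\tilde H(\varepsilon')$.

For $\varepsilon'>\varepsilon_0$, Theorem 3.2(ii) at the minimizer defining $H(\varepsilon')$ shows that $\tilde H(\varepsilon')<H(\varepsilon')$. Finally, $\tilde H(\varepsilon)\ge2\varepsilon^2$ holds up to $\varepsilon_0$. It persists beyond $\varepsilon_0$ because there $\tilde H'(\varepsilon)=1/(1-\varepsilon)\ge4\varepsilon$. ∎

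### Proof of Theorem 3.5

Let $r=p^\lambda$ have mean $x$, so that $\lambda>0$, and abbreviate $K=K(x)$ and $\tilde K=\tilde K(x)$. Call a positive stochastic $I\times J$ matrix $W$ *balanced* if $p^\top W=r^\top W=q^\top$. Then the tables
$$P=(p_iW_{ij}),\qquad P^*=(r_iW_{ij})\tag{6.5}$$
both have column marginal $q$. Their profiles $\theta_j$ and $s_j$ have entrywise ratio $r_i/p_i$. Hence $s_j=\theta_j^\lambda$ and
$$D_j:=D(s_j\|\theta_j)=\lambda c^\top s_j-\Lambda_p(\lambda).$$
We have $\sum_jq_jc^\top s_j=x$ and so $\sum_jq_jD_j=K$. At the table $P$, Lemma 3.1 gives
$$K-\tilde K\ge\log\sum_jq_je^{-(D_j-K)}.\tag{6.6}$$
By Jensen's inequality, the right-hand side is positive whenever $P^*$ is correlated.

*Part (i).* The functions $e^{\pm\lambda y}$ are strictly convex in $y$, and $c$ takes at least three values. Thus neither $(p_ic_i)_i$ nor $(r_ic_i)_i$ lies in the span of $p$ and $r$. There is consequently a vector $g$ orthogonal to $p$ and $r$ but to neither of these two vectors. Put
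$$W_{ij}=q_j+g_ia_j,\qquad a=(1,-1,0,\dots,0),\tag{6.7}$$
scaling $g$ so that all entries are positive. Then $W$ is balanced and both $P$ and $P^*$ are correlated. Now (6.6) proves (i).

*Part (ii).* Shift $c$ so that $\mu=0$. Let $m(\theta)$ and $v(\theta)$ be the mean and variance of the score under $\theta$. Using (6.7) with $g$ orthogonal to $p$ and $(p_ic_i)_i$, but not to $(p_ic_i^2)_i$, shows that $\tau>0$.

The second and third derivatives of $\Lambda_\theta$ are bounded in terms of $c$ alone. Uniformly in $\theta$, therefore,
$$\Lambda_\theta(\lambda)=\lambda m(\theta)+O(\lambda^2),\qquad D(\theta^\lambda\|\theta)=\int_0^\lambda y\Lambda_\theta''(y)\,dy=\frac{\lambda^2v(\theta)}2+O(\lambda^3).\tag{6.8}$$
Also $x\sim\lambda\sigma^2$ and $K\sim\lambda^2\sigma^2/2$. We must show that $\sup(K-\tilde K)\sim\tau\lambda^4/8$.

*Lower bound.* Fix a table with $m(\theta_j)=0$ for all $j$, and write it as $(p_iV_{ij})$. Put
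$$b_j=\frac1x\sum_i(r_i-p_i)V_{ij},\qquad W_{ij}=V_{ij}-c_ib_j.$$
Since $r_i-p_i=\lambda p_ic_i+O(\lambda^2)$, we have $b_j=O(\lambda)$. Moreover $\sum_jb_j=0$, $c^\top p=0$ and $c^\top r=x$. Hence $W$ is balanced for small $\lambda$. By (6.8), its divergences satisfy $D_j=\lambda^2v(\theta_j)/2+O(\lambda^3)$, where $\theta_j$ are the profiles of the fixed table. Expanding (6.6) gives
$$\sup(K-\tilde K)\ge\frac{\lambda^4}8\sum_jq_j\big(v(\theta_j)-\sigma^2\big)^2+O(\lambda^5).$$
Divide by $\lambda^4$, let $\lambda\to0$, and then take the supremum over the fixed table.

*Upper bound.* We first show that, uniformly in $s$ and positive $\theta$,
$$e^{-D(s\|\theta)}+\lambda c^\top s\le1+\Lambda_\theta(\lambda)+\frac{\lambda^4v(\theta)^2}8+O(\lambda^5).\tag{6.9}$$
Let $s$ maximize the left-hand side, and put $\Delta=D(s\|\theta)$. Comparison with $s=\theta$ gives $1-e^{-\Delta}=O(\lambda)$, so $\Delta=O(\lambda)$. Since $e^{-y}\ge e^{-\Delta}(1+\Delta-y)$, with equality at $y=\Delta$, the same $s$ maximizes
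$$s'\mapsto\lambda e^\Delta c^\top s'-D(s'\|\theta).$$
By (2.1), $s=\theta^\nu$ with $\nu=\lambda e^\Delta=\lambda+O(\lambda^2)$. Hence $\Delta=\lambda^2v(\theta)/2+O(\lambda^3)$. Now (6.9) follows from $e^{-\Delta}\le1-\Delta+\Delta^2/2$ and (2.1).

For any table with row marginal $p$, put $Z_j=\Lambda_{\theta_j}(\lambda)-\Lambda_p(\lambda)$. Then $\sum_jq_je^{Z_j}=1$ and $Z_j=\lambda m(\theta_j)+O(\lambda^2)$. Because $e^z\ge1+z+z^2/3$ for $|z|\le1$, we have $\sum_jq_jZ_j\le-\frac13\sum_jq_jZ_j^2$ for small $\lambda$.

Average (6.9) at a maximizer of (3.1). Using (2.2) and $1-K=e^{-K}-\lambda^4\sigma^4/8+O(\lambda^5)$, we obtain, uniformly over tables,
$$e^{-\tilde K}-e^{-K}\le-\frac13\sum_jq_jZ_j^2+\frac{\lambda^4}8\Big(\sum_jq_jv(\theta_j)^2-\sigma^4\Big)+O(\lambda^5).\tag{6.10}$$

Take any sequence $\lambda\to0$ and corresponding tables with $\tilde K\le K$. Then (6.10) forces $\sum_jq_jZ_j^2=O(\lambda^4)$, and hence $\sum_jq_jm(\theta_j)^2\to0$. The measures $\sum_jq_j\delta_{\theta_j}$ live on the compact simplex. Every subsequential weak limit $\gamma$ has barycentre $p$ and is concentrated on $\{m=0\}$.

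By Carathéodory's theorem, some finitely supported measure on $\{m=0\}$ has the same barycentre and the same integral of $v^2$ as $\gamma$. Replacing each of its atoms $\theta$ by $(1-\eta)\theta+\eta p$ gives a positive table with $\mathbb E[c_X|Y]=0$. The conditional variance in this table has mean $\sigma^2$. Letting $\eta\to0$ shows that $\int v^2\,d\gamma-\sigma^4\le\tau$.

Finally, $K-\tilde K\le e^K(e^{-\tilde K}-e^{-K})$, so (6.10) yields $\limsup\lambda^{-4}(K-\tilde K)\le\tau/8$. ∎

### Proof of Theorem 3.6

*Two values and $M<\infty$.* Rescale $c$ to take values in $\{0,1\}$ and merge rows with equal scores. Set $T_n=\tilde\mu$ if
$$D(\hat P\|P')\ge\min\{d(\tilde\mu\|\mu'),M\}\tag{6.11}$$
for every positive $2\times J$ table $P'$ with column marginal $q$, where $\mu'$ is the mean of $P'$. Otherwise set $T_n=\hat\mu$. By data processing, $D(\hat P\|P)\ge d(\hat\mu\|\mu)$. Thus $D(\hat P\|P)\ge\min\{d(T_n\|\mu),M\}$ in both cases, and (F1) shows that $T$ is safe up to $M$.

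Let $P$ be correlated. We claim that $T_n=\tilde\mu$ whenever $\hat P$ lies in a suitable neighbourhood of $P$. Otherwise there are laws $Q_k\to P$ with adjusted means $y_k\to\mu$, and tables $P_k$ with column marginal $q$ and means $\mu_k$, such that
$$D(Q_k\|P_k)<\min\{d(y_k\|\mu_k),M\}.$$
Since $P$ is positive, the bound $M$ keeps the entries of $P_k$ away from zero. Along a subsequence, $P_k$ therefore converges to a positive table $P'$. By Lemma 3.1 and Theorem 3.2(i), applied to either tail, the log-odds of $y_k$ and $\mu_k$ differ by more than one. Hence $\mu'\ne\mu$.

In the limit, $D(P\|P')\le d(\mu\|\mu')$. By the chain rule, $P$ and $P'$ then have the same conditional laws $W_0,W_1$ of $Y$ given the score. Consequently
$$\mu W_1+(1-\mu)W_0=q=\mu'W_1+(1-\mu')W_0.$$
This forces $W_0=W_1$, contradicting correlation and proving the claim.

The claim and (F1) give $K_T(x)\ge\min\{\tilde K(x),\eta\}$ for some $\eta>0$ depending on $P$. Since $K(x)\to0$ as $x\to\mu$, Theorem 3.2(i) shows that $T$ profits at $P$.

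In the remaining cases we tilt whole tables. The law $P^\lambda=(p_{ij}e^{\lambda c_i-\Lambda_p(\lambda)})$ has row marginal $p^\lambda$. If its mean is $z$, then $D(P^\lambda\|P)=K(z)$.

*At least three values.* Let $T$ be safe up to $M>0$. Fix $p$, choose $x>\mu$ with $K(x)<M$, and take the correlated tables $P$ and $P^*$ from (6.5) and (6.7). Both have column marginal $q$, and $P^*$ is the tilt of $P$ with mean $x$. We mark exponents at $P^*$ by a star.

For $\mu<z<y<x$, let $Q$ be the tilt of $P$ with mean $z$. It is also a tilt of $P^*$. Safety at $P$ gives
$$D(Q\|P)=K(z)<K(y)\le K_T(y).$$
By (F3), $Q^{\otimes n}(T_n\ge y)\to0$. Applying (F3) at $P^*$ to the event $\{T_n\le y\}$ now gives $K_T^*(y)\le D(Q\|P^*)=K^*(z)$. Letting $z\uparrow y$, we find $K_T^*(y)\le K^*(y)$ for all $y\in(\mu,x)$. Thus $T$ does not profit at $P^*$.

*The case $M=\infty$.* Let $T$ be safe up to $\infty$. Fix a table $P$ and $\mu<x<z<\max c$. Let $Q$ be the tilt of $P$ with mean $z$, and let $r$ be its row marginal. The independent table $P_\nu=p^\nu\otimes q$ has classical exponent
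$$K_\nu(y)=K(y)-\nu y+\Lambda_p(\nu),$$
and $D(Q\|P_\nu)=D(Q\|r\otimes q)+K_\nu(z)$. Hence
$$K_\nu(x)-D(Q\|P_\nu)=\nu(z-x)+K(x)-K(z)-D(Q\|r\otimes q).$$
For large $\nu$ this is positive, and the mean of $P_\nu$ exceeds $x$. Safety at $P_\nu$ and (F3) then give $Q^{\otimes n}(T_n\le x)\to0$. Applying (F3) at $P$ gives $K_T(x)\le D(Q\|P)=K(z)$. Let $z\downarrow x$ and use safety at $P$ to conclude that $K_T(x)=K(x)$. Lower tails follow by symmetry. ∎

## References

Agrawal, R. (2020). Finite-sample concentration of the multinomial in relative entropy. *IEEE Trans. Inform. Theory* **66**, 6297–6302.

Albertus, M. and Berthet, P. (2019). Auxiliary information: the raking-ratio empirical process. *Electron. J. Stat.* **13**, 120–165.

Bahadur, R. R. (1960). On the asymptotic efficiency of tests and estimates. *Sankhyā* **22**, 229–252.

Bickel, P. J., Ritov, Y. and Wellner, J. A. (1991). Efficient estimation of linear functionals of a probability measure $P$ with known marginal distributions. *Ann. Statist.* **19**, 1316–1346.

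Dembo, A. and Zeitouni, O. (1998). *Large Deviations Techniques and Applications*, 2nd edn. Springer.

Fedotov, A. A., Harremoës, P. and Topsøe, F. (2003). Refinements of Pinsker's inequality. *IEEE Trans. Inform. Theory* **49**, 1491–1498.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58**, 13–30.

Holt, D. and Smith, T. M. F. (1979). Post stratification. *J. Roy. Statist. Soc. Ser. A* **142**, 33–46.

Imbens, G., Qin, C. and Wager, S. (2025). Admissibility of completely randomized trials: A large-deviation approach. arXiv:2506.05329.

Kester, A. D. M. and Kallenberg, W. C. M. (1986). Large deviations of estimators. *Ann. Statist.* **14**, 648–664.

Kontoyiannis, I. and Meyn, S. P. (2008). Computable exponential bounds for screened estimation and simulation. *Ann. Appl. Probab.* **18**, 1491–1518.

Liu, L., Mehta, R., Pal, S. and Harchaoui, Z. (2024). The benefits of balance: From information projections to variance reduction. *Advances in Neural Information Processing Systems* **37**.

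Niebuhr, T. and Trabs, M. (2016). Profiting from correlations: Adjusted estimators for categorical data. arXiv:1609.06339.

Wang, P.-A., Ariu, K. and Proutiere, A. (2024). On universally optimal algorithms for A/B testing. *Proceedings of the 41st International Conference on Machine Learning*.
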